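# Online Two-stage Selection with Arbitrary Recourse: Optimal Ratios and Offline-to-Online Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning problems in which the learner keeps $\ell$ out of $n$ items, then sees a task, and earns the value of the best use the task can make of the kept items. The second-stage problems come from an arbitrary family, and no submodularity or convexity is assumed. We ask what fraction of the value of the best fixed selection can be earned in polynomial time, and whether offline approximation algorithms can be made online. When the second stage can be solved under prices, the optimal ratio is exactly the Poisson correlation gap $\kappa$ of the family. The ratio $\kappa-\varepsilon$ is attained over $T$ periods with regret $O(\sqrt{T\ell\log(en/\ell)})$, and for every family it is NP-hard to beat $\kappa$, even offline. For general families, assuming $\mathrm{NP}\ne\mathrm{RP}$, we convert any offline $\alpha$-approximation algorithm into an online algorithm with ratio $\alpha^2-\varepsilon$. The square is necessary: for $\alpha\le1/8$, no black-box reduction guarantees more than $4\alpha^2$.

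## 1. Introduction

Many learning systems commit to a small set of items before knowing how the items will be used. A dictionary is selected before the signals arrive (Krause and Cevher 2010). A catalog is pruned before the users appear (Balkanski et al. 2016). A retailer chooses a product line and later personalizes the offer to each customer (El Housni and Topaloglu 2023). In each case, the value of the first-stage decision is the optimum of a second-stage problem, called the *recourse*. This value is in general neither linear nor submodular in the selected set.

In the online version, the tasks arrive one at a time and the selection may be revised between tasks. Since the offline problem is NP-hard, an efficient learner aims at an $\alpha$ fraction of the value of the best fixed selection. Two questions arise. What is the best possible $\alpha$? And does an offline approximation algorithm always yield an online one?

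The second question is a long-standing one in online learning. For linear rewards the answer is yes, with no loss (Kakade et al. 2009). For unstructured rewards, even an exact offline solver is not enough (Hazan and Koren 2016). Between these extremes, the known conversions need an offline algorithm of a special form, such as a greedy, relaxation-based or essentially exact one (Streeter and Golovin 2008, Roughgarden and Wang 2016, Dudík et al. 2020, Niazadeh et al. 2021).

For two-stage selection, both questions have been approached one family at a time. Stan et al. (2017) obtain the offline ratio $(1-e^{-2})/2$ for submodular recourse under a matroid and leave the online problem open. Nikolaou et al. (2025) solve it for weighted threshold potentials, with ratio $(1-1/e)^2$ under a matroid and $(1-1/e)(1-e^{-k}k^k/k!)$ under a cardinality bound $k$. Fujii and Soma (2018) treat well-conditioned dictionaries. These guarantees come without matching hardness results.

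We answer both questions for all families of recourse problems at once. Our only structural assumption is that items reach a task through *roles*. Each task specifies which role each item can play, and two items playing the same role are no better than one. Copies of a feature, parallel edges and perfect substitutes all behave this way.

### 1.1. Our Approach and Results

The central quantity is the *Poisson gap* $\kappa$ of the family. It is the worst-case fraction of value that survives when a random set of roles is replaced by independent Poisson arrivals with the same means.

We begin with families that have a *demand oracle*, meaning that the recourse problem can be solved when roles carry prices. We require the recourse to respect the first-stage selection only on average. One adversarial learner prices these average constraints against the oracle, and a second learner uses the prices as rewards for the items. The resulting *Price-and-Sample* (PAS) algorithm yields ratio $\kappa-\varepsilon$, with regret of the same order as Hedge run on all $\binom n\ell$ selections (Theorem 1).

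We then prove that, **for every family, no polynomial-time algorithm beats $\kappa$** unless $\mathrm{NP}=\mathrm{RP}$, even offline (Theorem 2). This determines the optimal online ratio of every family with a demand oracle. The main difficulty is that a general recourse value can have increasing returns, so a solution may profit from spending its whole budget on a few tasks. We rule this out by hiding each Label Cover variable in a long random tuple and mixing tests of very different sizes.

Finally, we drop the oracle. We show that **every offline $\alpha$-approximation yields an online algorithm with ratio $\alpha^2-\varepsilon$** (Theorem 4). The offline algorithm is used twice. Run on suitable artificial instances, it becomes an approximate demand oracle. Its existence also implies $\kappa\ge\alpha$, by Theorem 2. Thus a hardness theorem supplies the rounding guarantee of the online algorithm. We complement this by showing that black-box reductions cannot exceed $4\alpha^2$ (Theorem 3).

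### 1.2. Other Related Literature

The correlation gap was named by Agrawal et al. (2010), and its Poisson form for submodular functions appears in Calinescu et al. (2007). Running an online learner on a concave relaxation and then rounding is the method of Si Salem et al. (2024) and Nikolaou et al. (2025), and Theorem 1 follows this template. Jiang (2023) studies convex two-stage problems. From that work we take the use of second-stage multipliers as feedback for a first-stage learner, paired with another learner for constraints that hold on average. Our inner loop is a Lagrangian method in the style of Plotkin et al. (1995).

The closest hardness result is that of Barman et al. (2021), which builds on Feige (1998) and Dudycz et al. (2020). They show that a Poisson ratio is optimal when each task is a concave, sublinear function of a single count. We use their type of partition gadget. Their soundness proof relies on concavity, which we do not have. Other general characterizations of approximability, such as those of Raghavendra (2008) and Ghoshal and Lee (2022), concern bounded-arity constraints and rest on the Unique Games or Small Set Expansion conjectures.

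Our black-box lower bound combines the hidden future leaders of Hazan and Koren (2016) with the planted-set argument used for value oracles (e.g., Svitkina and Fleischer 2011).

### 1.3. Road Map

Section 2 defines the model. Section 3 develops the online algorithm, and Section 4 proves that its ratio is optimal. Section 5 treats offline-to-online reductions, and Section 6 computes the optimal ratio for three families. Theorems 1, 2 and 4 are proved in the main text. The appendices contain the remaining proofs and an extension to long-term constraints.

## 2. Problem Formulation

A *recourse function* on $d$ roles is a map $f:2^{[d]}\to[0,1]$. Here $f(X)$ is the reward for using the roles in $X$, and an infeasible set has reward $0$. When the roles in $A$ are available, the second stage is worth
$$g(A)=\max_{X\subseteq A}f(X).$$
The function $g$ is monotone. We fix a family $\mathcal F$ of recourse functions, not all zero, whose numbers of roles may vary.

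There are $n$ items and a budget $\ell\le n$. A *type* is a pair $\theta=(f,\rho)$ with $f\in\mathcal F$ and $\rho:[n]\to[d]\cup\{\bot\}$. Item $i$ supplies role $\rho(i)$, and $\bot$ means that it supplies nothing. We write $\rho(S)\subseteq[d]$ for the set of roles supplied by $S$. An oblivious adversary fixes $\theta_1,\dots,\theta_T$, and period $t$ proceeds as follows:

1. we select $S_t\subseteq[n]$ with $|S_t|\le\ell$;
2. the type $\theta_t=(f_t,\rho_t)$ is revealed;
3. we collect the second-stage value $g_t(\rho_t(S_t))$.

This is the reward convention of Fujii and Soma (2018) and Nikolaou et al. (2025). The $\alpha$-regret of a policy $\pi$ is
$$\mathsf{Regret}_\alpha(\pi,T)=\alpha\cdot\mathsf{OPT}-\mathbb E\sum_{t=1}^Tg_t(\rho_t(S_t)),\qquad \mathsf{OPT}=\max_{|S|\le\ell}\sum_{t=1}^Tg_t(\rho_t(S)).$$

**Assumption 1.**

a. *(evaluation)* Each $f\in\mathcal F$ has a description of length at least $d$, from which $f(X)$ can be computed in polynomial time.

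b. *(free role maps)* Every pair $(f,\rho)$ with $f\in\mathcal F$ is an admissible type.

Let $s$ bound the description lengths. A ratio $\alpha$ is *achievable online* if some randomized policy runs in time $\mathrm{poly}(n,s,T)$ and has $\alpha$-regret at most $\mathrm{poly}(n,s)\,T^{1-c}$ for a constant $c>0$. As usual, we describe updates of weights and prices in exact arithmetic.

An *offline $\alpha$-approximation* is a polynomial-time algorithm that receives $n$, $\ell$ and all the types. It returns $S$ with $|S|\le\ell$, together with sets $X_t\subseteq\rho_t(S)$. With probability at least $1/2$, these satisfy $\sum_tf_t(X_t)\ge\alpha\cdot\mathsf{OPT}$.

For prices $p\in[0,1]^d$, write $p(X)=\sum_{j\in X}p_j$. A *$\beta$-demand oracle*, where $\beta\in(0,1]$, receives $f$, $p$ and an accuracy $\xi>0$. In time polynomial in the input length and $1/\xi$, it returns a list of subsets of $[d]$ such that a uniformly random member $X$ satisfies
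$$\mathbb E[f(X)-p(X)]\ge\beta g(A)-p(A)-\xi\qquad\text{for all }A\subseteq[d].\tag{1}$$
A maximizer of $f(X)-p(X)$ satisfies (1) with $\beta=1$. In particular, enumeration is a $1$-demand oracle whenever tasks use a bounded number of roles.

For $x\in\mathbb R_{\ge0}^d$, let $R(x)$ contain each role $j$ independently with probability $1-e^{-x_j}$. Define
$$G(x)=\mathbb E\,g(R(x)),\qquad g^+(x)=\max\{\mathbb E\,g(Z):\ \Pr(j\in Z)\le x_j\text{ for all }j\},$$
where the maximum is over random sets $Z\subseteq[d]$. The *Poisson gap* of the family is
$$\kappa=\kappa(\mathcal F)=\inf\left\{\frac{G(x)}{g^+(x)}:\ f\in\mathcal F,\ x\ge0,\ g^+(x)>0\right\}\in[0,1].$$

**Lemma 1 (folklore).** *The function $g^+$ is nondecreasing and concave. It satisfies $g^+(cx)\ge c\,g^+(x)$ for $c\in[0,1]$ and $g^+(cx)\le c\,g^+(x)$ for $c\ge1$. Moreover, $g^+(y)\le g^+(x)+\sum_j\max\{y_j-x_j,0\}$.*

## 3. Online Algorithm with a Demand Oracle

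Suppose we draw $\ell$ items independently from a distribution $q$, and let $x_j$ be the expected number of draws that supply role $j$. Then $g^+(x)$ is the value of a recourse that must respect this supply only on average. The multipliers of the average constraints measure how much more of each role the task would like. We compute them by gradient steps against the oracle and pass them to Hedge as rewards.

**Algorithm 1: Price-and-Sample (PAS).**

**Input:** a $\beta$-demand oracle.

**Initialize:** $\Lambda=\ell\ln(en/\ell)$, $\eta=\min\{1,\sqrt{\Lambda/T}\}$, $\xi=1/(2T)$, and $q_1$ uniform on $[n]$.

**For** $t=1,\dots,T$:

1. Draw $\ell$ items independently from $q_t$, and let $S_t$ be the set of items drawn.
2. Observe $(f_t,\rho_t)$, with $d$ roles. Set $x_{t,j}=\ell\sum_{i:\rho_t(i)=j}q_{t,i}$ for $j\in[d]$.
3. Set $\gamma=\xi/(d+\ell^2)$, $K=\lceil d/(\gamma\xi)\rceil$ and $p^1=0$. For $k=1,\dots,K$, call the oracle on $(f_t,p^k,\xi)$ and let $y^k$ be the average indicator vector of its list. Let $p^{k+1}$ be the projection of $p^k+\gamma(y^k-x_t)$ onto $[0,1]^d$.
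4. Set $\bar p_t=\frac1K\sum_{k=1}^Kp^k$. Give item $i$ the reward $r_{t,i}=\bar p_{t,\rho_t(i)}$, or $0$ if $\rho_t(i)=\bot$. Update $q_{t+1,i}\propto q_{t,i}e^{\eta r_{t,i}}$.

The algorithm does not need to know $\kappa$. Its analysis uses two lemmas, one for pricing and one for sampling.

**Lemma 2.** *For every period $t$ and every set of roles $A$,*
$$\beta g_t(A)\le g_t^+(x_t)+\bar p_t(A)-\langle\bar p_t,x_t\rangle+2\xi.$$

**Lemma 3.** *Let $\varepsilon_\ell=(1+\sqrt{\ln\ell})/\sqrt\ell$. Given $q_t$ and $\theta_t$, we have $\mathbb E\,g_t(\rho_t(S_t))\ge(\kappa-\varepsilon_\ell)\,g_t^+(x_t)$.*

**Theorem 1.** *Let $\pi$ be Algorithm 1 and let $\alpha=\beta(\kappa-\varepsilon_\ell)$. For every type sequence,*
$$\mathsf{Regret}_\alpha(\pi,T)\le4\sqrt{T\ell\ln(en/\ell)}.$$
*Moreover, if $\mathcal F$ has a $\beta$-demand oracle, then for every fixed $\varepsilon>0$ the ratio $\beta\kappa-\varepsilon$ is achievable online with the same regret bound.*

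**Proof of Theorem 1.** We first show that, for all $\tau\le T$ and $|S|\le\ell$,
$$\beta\sum_{t=1}^\tau g_t(\rho_t(S))\le\sum_{t=1}^\tau g_t^+(x_t)+4\sqrt{T\Lambda}.\tag{2}$$
This is trivial if $\Lambda>T$, so let $\Lambda\le T$. By monotonicity we may take $|S|=\ell$. Let $u$ be uniform on $S$. Then
$$\bar p_t(\rho_t(S))\le\ell\langle u,r_t\rangle,\qquad\langle\bar p_t,x_t\rangle=\ell\langle q_t,r_t\rangle.$$
Lemma 2 with $A=\rho_t(S)$ gives
$$\beta g_t(\rho_t(S))\le g_t^+(x_t)+\ell\langle u-q_t,r_t\rangle+1/T.\tag{3}$$
Lemma 2 with $A=\emptyset$ gives $\ell\langle q_t,r_t\rangle\le1+2\xi\le2$. Since $\mathrm{KL}(u\|q_1)=\ln(n/\ell)$, the Hedge bound (7) of Appendix B yields
$$\ell\sum_{t=1}^\tau\langle u-q_t,r_t\rangle\le\Lambda/\eta+2\eta T=3\sqrt{T\Lambda}.$$
Summing (3) and using $T\Lambda\ge1$ proves (2).

The regret bound is trivial if $\kappa\le\varepsilon_\ell$. Otherwise, multiply (2) with $\tau=T$ by $\kappa-\varepsilon_\ell\le1$ and apply Lemma 3.

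For the last statement, use PAS when $\varepsilon_\ell\le\varepsilon$. In the remaining case $\ell$ is bounded by a constant depending on $\varepsilon$. We can then evaluate all $\binom n\ell\le e^\Lambda$ selections by enumeration and run Hedge on them. By (7), this has $1$-regret at most $2\sqrt{T\Lambda}$. ∎

## 4. Optimality of the Poisson Gap

We now show that the loss from independent sampling cannot be avoided. The result makes no assumption about oracles.

**Theorem 2.** *Let $\mathcal F$ satisfy Assumption 1 and let $\kappa(\mathcal F)<\alpha\le1$. It is NP-hard to approximate $\mathsf{OPT}$ within the factor $\alpha$, even when all types share one fixed $f\in\mathcal F$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no offline $\alpha$-approximation, and $\alpha$ is not achievable online.*

Together with Theorem 1, this gives the following characterization.

**Corollary 1.** *Suppose that $\mathcal F$ has a $1$-demand oracle and $\mathrm{NP}\ne\mathrm{RP}$. The supremum of the ratios achievable online is exactly $\kappa(\mathcal F)$. In particular, every offline approximation ratio is achievable online up to any $\varepsilon>0$.*

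For example, Corollary 1 gives an optimal online algorithm for two-stage maximization of arbitrary monotone submodular functions with constant second-stage rank.

The reduction starts from Label Cover. An instance is a biregular bipartite graph $(U,W,E)$ with $|U|\ge2$ and a map $\pi_{uw}:[L]\to[L']$ on each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. We use the following standard result (Arora et al. 1998, Raz 1998; see Feige 1998 for biregularity).

> For every $\delta>0$ there are constants $L,L'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most a $\delta$ fraction of the edges (NO).

**Proof of Theorem 2.** Since $\kappa<\alpha$ and $G$ is nondecreasing, there are $f\in\mathcal F$ on $d$ roles and a random set $Z\sim\mu$, with marginal vector $z$ and value $v=\mathbb E\,g(Z)$, such that $G(z)<\alpha v$. By continuity we may take $\mu$ rational. Choose $\zeta\le1/(3d)$ such that $1/\zeta$ is an integer and
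$$G(z)+12d\zeta\le\alpha v.\tag{4}$$
Define the constants
$$\mathcal H=\{\zeta^{-4m}:m=1,\dots,\zeta^{-2}\},\qquad H=\max\mathcal H,\qquad\delta=\frac{\zeta}{4H^4}.$$
Take a Label Cover instance with this $\delta$.

*Items.* A *block* is a tuple $b=(u_1,\dots,u_H)\in U^H$. The items are the pairs $(b,a)$ with $a\in[L]^H$. The budget is the number of blocks, $\ell=|U|^H$.

*Probes.* A *probe at $w\in W$* is drawn as follows. Choose a uniform edge $uw$ at $w$ and a uniform coordinate $i\in[H]$. Form a block $b$ with $u$ in coordinate $i$ and independent uniform vertices of $U$ elsewhere. The probe gives each item $(b,a)$ of this block the *color* $\pi_{uw}(a_i)$. If $w$ is uniform, then $b$ is uniform on $U^H$.

*Types.* We draw a random type $(f,\rho)$ in three steps.

1. Draw $h\in\mathcal H$ and $w\in W$ uniformly. Draw $h$ independent probes at $w$, with blocks $b_1,\dots,b_h$.
2. For each color $c\in[L']$, independently draw $Z_c\sim\mu$ and a uniform injection $\sigma_c:[d]\to[h]$.
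3. An item in block $b_k$ with color $c$ supplies role $j$ if $j\in Z_c$ and $\sigma_c(j)=k$. All other items supply nothing. If two of the blocks coincide, we set $\rho\equiv\bot$ instead.

Each item supplies at most one role because $\sigma_c$ is injective. The experiment can be generated by a constant number of independent uniform choices from sets of polynomial size. We can therefore list, in polynomial time, types whose uniform distribution is this law. This list is our instance. Write $\mathrm{val}(S)=\mathbb E\,g(\rho(S))$ for its average value.

*The YES case.* In each block, select the item that lists the labels of a satisfying labeling. In every probe, the selected item has the color $c$ equal to the label of $w$. Hence $\rho(S)=Z_c$ whenever the blocks are distinct. Given $w$, a probe produces any fixed block with probability at most $|U|^{1-H}$. So two blocks coincide with probability at most $H^22^{1-H}\le\zeta$, and
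$$\mathrm{val}(S)\ge v-\zeta.\tag{5}$$

*The NO case.* Fix $S$ with $|S|\le\ell$. Let $N(b)$ be the number of its items in block $b$, so that $\mathbb E\,N(b)\le1$ for a uniform block. Let $C_k$ be the set of colors that probe $k$ gives to items of $S$. Then $|C_k|\le N(b_k)$. We use two claims, proved below.

**Claim 1.** *The event $\mathcal E=\{\sum_{k=1}^hN(b_k)\le(1+3\zeta)h\}$ has probability at least $1-4\zeta$.*

**Claim 2.** *The probability that $\mathcal E$ holds and two of the sets $C_k$ intersect is at most $\zeta$.*

Condition on an outcome of step 1 in which $\mathcal E$ holds and the sets $C_k$ are disjoint. If two blocks coincide, the value is $g(\emptyset)\le G(z)$. Otherwise,
$$\rho(S)=\bigcup_{k=1}^h\ \bigcup_{c\in C_k}\{j\in Z_c:\sigma_c(j)=k\}.$$
There are at most $(1+3\zeta)h\le2h$ terms in this union. They involve distinct colors, so they are independent. Each equals $\{j\}$ with probability $z_j/h$, for $j\in[d]$, and is empty otherwise.

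Each term thus consists of a Bernoulli number of draws from the distribution proportional to $z$, with mean $\lambda=\|z\|_1/h\le d/h$. The Bernoulli and Poisson laws with mean $\lambda$ are within total variation distance $\lambda^2$. Replacing all the Bernoulli counts by Poisson counts changes the expected value by at most $2d^2/h\le\zeta$. After this replacement, the union has the law of $R(c'z)$ for some $c'\le1+3\zeta$. Also $G((1+3\zeta)z)\le G(z)+3d\zeta$, because $R(3\zeta z)$ is nonempty with probability at most $3d\zeta$. Adding the failure probabilities of the two claims gives
$$\mathrm{val}(S)\le G(z)+3d\zeta+6\zeta\le G(z)+9d\zeta.\tag{6}$$

*Conclusion.* By (4), $\alpha$ times the bound in (5) exceeds the bound in (6) by at least $2\zeta$. This proves NP-hardness. Since $f$ is fixed, $\mathrm{val}(S)$ can be computed exactly. An offline $\alpha$-approximation would therefore put NP in RP.

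Suppose that $\alpha$ is achievable online. Feed the policy independent uniform types from the list, for a polynomial horizon long enough that its regret bound is at most $\zeta T$. Output $S_t$ for a uniform period $t$. Since $S_t$ is independent of $\theta_t$, in the YES case
$$\mathbb E\,\mathrm{val}(S_t)\ge\alpha(v-\zeta)-\zeta\ge G(z)+9d\zeta+\zeta.$$
So with probability at least $\zeta/2$, the output exceeds the bound in (6) by more than $\zeta/2$. In the NO case it never exceeds that bound. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

**Proof of Claim 1.** Given $h$, write $N=N_{\rm lo}+N_{\rm mid}+N_{\rm hi}$. The three terms retain the values of $N$ in $[0,\zeta^3h]$, in $(\zeta^3h,h/\zeta]$ and in $(h/\zeta,\infty)$, respectively. Each $b_k$ is uniform given $h$.

By Markov's inequality and a union bound, some $N_{\rm hi}(b_k)$ is nonzero with probability at most $h\cdot\zeta/h=\zeta$.

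The middle intervals for the $\zeta^{-2}$ values of $h$ are disjoint. Averaging over $h$ gives $\mathbb E[\frac1h\sum_kN_{\rm mid}(b_k)]\le\zeta^2$. So $\frac1h\sum_kN_{\rm mid}(b_k)>\zeta$ with probability at most $\zeta$.

For the low part, fix $h$. Let $\nu=\mathbb E\,N_{\rm lo}(b)\le1$, and note that $\mathbb E\,N_{\rm lo}(b)^2\le\zeta^3h$. Let $\nu_w$ be the mean of $N_{\rm lo}$ under a probe at $w$. The probes are independent given $w$, so
$$\mathbb E\Big(\frac1h\sum_kN_{\rm lo}(b_k)-\nu_w\Big)^2\le\zeta^3.$$
For a uniform block, let $\psi_i(u)=\mathbb E[N_{\rm lo}(b)\mid u_i=u]-\nu$. Then $\psi_i(u_i)$ is the orthogonal projection of $N_{\rm lo}$ onto the mean-zero functions of coordinate $i$. These spaces are mutually orthogonal, so $\sum_i\mathbb E\,\psi_i^2\le\zeta^3h$. Moreover, $\nu_w-\nu$ is the average of $\psi_i(u)$ over a uniform $i$ and a uniform edge $uw$ at $w$. Jensen's inequality gives
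$$\mathbb E(\nu_w-\nu)^2\le\frac1H\sum_{i=1}^H\mathbb E\,\psi_i^2\le\zeta^3.$$
By Chebyshev's inequality, each of these two deviations exceeds $\zeta$ with probability at most $\zeta$. Outside the four exceptional events, $\frac1h\sum_kN(b_k)\le1+3\zeta$. ∎

**Proof of Claim 2.** Draw two independent probes at a uniform $w$. Let $P$ be the probability that each block holds at most $2H$ items of $S$ and the two color sets intersect.

We construct a random labeling, independently across vertices. For $u\in U$, place $u$ in a uniform coordinate $i$ of an otherwise uniform block. Pick a uniform item $(b,a)$ of $S$ in that block and give $u$ the label $a_i$. For $w\in W$, draw a probe at $w$ and give $w$ the color of a uniform item of $S$ in its block. If a block holds no item of $S$, use an arbitrary label.

For a uniform edge $uw$, the two choices form two independent probes at a uniform $w$. The edge is therefore satisfied with probability at least $P/(4H^2)$, so $P\le4H^2\delta$. Under $\mathcal E$, every probed block holds at most $2H$ items of $S$. A union bound over pairs of probes gives the bound $4H^4\delta=\zeta$. ∎

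## 5. From Offline Approximation to Online Learning

We now suppose that only an offline approximation algorithm is available. We first show how much a reduction must lose.

A *black-box policy* has unlimited computation, but it accesses the revealed functions $f_1,\dots,f_t$ in only two ways. It may query their values, and it may call an *$\alpha$-solver*. The solver accepts any offline instance built from these functions and from functions that the policy specifies itself, with any items, role maps and budget. It always returns an $\alpha$-approximate solution. Which such solution it returns may vary from call to call.

**Theorem 3.** *Let $0<\alpha\le1/8$. There is a family with $\kappa\ge\alpha$ such that the following holds for all large $\ell$, with $n=d=\ell^2$, and all $T\le2^\ell$. For every black-box policy that makes at most $2^\ell$ queries and calls per period, there are a type sequence and an $\alpha$-solver for which $\mathsf{OPT}=T$, while the expected reward of the policy is at most $(4\alpha^2+2/\ell)T$.*

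The condition $\kappa\ge\alpha$ makes this a fair comparison. By Theorem 2, it holds for every family that has a polynomial-time $\alpha$-approximation, unless $\mathrm{NP}=\mathrm{RP}$.

We match this bound up to the factor $4$. The offline algorithm knows nothing about prices, so we encode them through sharing. We make many copies of the task and let one item supply a cheap role to many copies, or an expensive role to a few.

**Theorem 4.** *Suppose that $\mathcal F$ has an offline $\alpha$-approximation, and fix $\varepsilon>0$. There is a polynomial-time policy $\pi$, using that algorithm as a black box, with*
$$\mathsf{Regret}_{\alpha\kappa-\varepsilon}(\pi,T)\le4\sqrt{T\ell\ln(en/\ell)}+1.$$
*Unless $\mathrm{NP}=\mathrm{RP}$, we have $\kappa\ge\alpha$, so the ratio $\alpha^2-\varepsilon$ is achievable online.*

**Proof of Theorem 4.** We construct an $\alpha$-demand oracle. Assume for now that the offline algorithm always succeeds. Given $(f,p,\xi)$, let
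$$B=\lceil2d/\xi\rceil,\qquad k_j=\max\{1,\lceil Bp_j\rceil\}\le B.$$
Create the items $(j,c)$ for $j\in[d]$ and $c\in[k_j]$. Create $B^2$ types $(f,\rho_m)$, $m\in[B^2]$, in which $(j,c)$ supplies role $j$ if $m\equiv c\pmod{k_j}$ and supplies nothing otherwise.

Run the offline algorithm for each budget $L=1,\dots,\sum_jk_j$. Each run returns a list $X_1,\dots,X_{B^2}$ of recourse sets. Among these lists and the list consisting of $\emptyset$ alone, return the one with the largest average of $f(X)-p(X)$.

We verify (1). For $A=\emptyset$, the list $(\emptyset)$ suffices. For $A\ne\emptyset$, consider the budget $L=\sum_{j\in A}k_j$. It satisfies $L\le Bp(A)+d$ and $L\le dB$. Selecting all items $(j,c)$ with $j\in A$ supplies $A$ to every type. The run with this budget therefore returns sets with
$$\frac1{B^2}\sum_mf(X_m)\ge\alpha g(A).$$
Item $(j,c)$ supplies its role to at most a fraction $1/k_j+1/B^2$ of the types. Since $p_j/k_j\le1/B$, each selected item contributes at most $1/B+1/B^2$ to the average price. Hence
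$$\frac1{B^2}\sum_mp(X_m)\le\frac LB+\frac L{B^2}\le p(A)+\frac{2d}B\le p(A)+\xi.$$
This proves (1) with $\beta=\alpha$, and Theorem 1 applies.

If the offline algorithm is randomized, repeat each run and keep the best solution. Logarithmically many repetitions make the failure probability at most $T^{-2}$ per period. Then (2) holds with probability at least $1-1/T$, and Lemma 3 is unaffected. The regret increases by at most $1$.

Finally, $\kappa<\alpha$ would imply $\mathrm{NP}=\mathrm{RP}$ by Theorem 2. ∎

Our reward convention credits the policy with the optimal recourse. With a $1$-demand oracle, the policy can also compute a recourse within $\xi$ of optimal. It sets price $1$ on unavailable roles and $0$ elsewhere, then takes the best available set among $\emptyset$ and the returned list. In the setting of Theorem 4, the recourse may itself be NP-hard. If it must be output, running the offline algorithm on the current type, restricted to $S_t$, costs one more factor $\alpha$.

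## 6. Examples

By Corollary 1, the optimal ratio of a family with a $1$-demand oracle can be found by a calculation about a single task. We carry this out for three families whose second-stage values need not be submodular.

**Proposition 1.** *Each of the following families has a $1$-demand oracle and the stated Poisson gap.*

a. *(Sparse recourse with arbitrary supports.) For fixed $k$, take all $f$ with $f(X)=0$ for $|X|>k$ and $f(X)\le\sum_{j\in X}f(\{j\})$. Then $\kappa=(1-e^{-k})/k$.*

b. *(Choice among $m$ linear models.) Take all $f(X)=\max_{i\in[m]}\sum_{j\in X}w_{ij}$ with $w\ge0$. Then $\kappa=\big(m+\frac1{e-1}\big)^{-1}$.*

c. *(Personalized logit assortments.) Take all $f(X)=\sum_{j\in X}r_jw_j/(1+\sum_{j\in X}w_j)$ with $r\in[0,1]^d$ and $w\ge0$. Then $\kappa=1/2$.*

Part c gives an online ratio of $1/2-\varepsilon$ for the customization problem of El Housni and Topaloglu (2023), even with customer-specific revenues. This equals the offline ratio of Udwani (2023). The matching hardness uses products that fill the same role for a customer. We do not claim it for the plain logit model, which has no perfect substitutes.

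## 7. Summary

For two-stage selection with a demand oracle, the Poisson gap is the exact limit of efficient online learning, and seeing all tasks in advance does not improve the ratio. Without such an oracle, every offline approximation still gives an online algorithm, at the price of squaring the ratio. This price is necessary for black-box reductions, up to a factor of $4$. Our results concern a cardinality budget and full information. We leave open other first-stage constraints, and whether a reduction that is not black-box can avoid the square.

## Appendix A. Extension to Long-term Constraints

Let the types be drawn independently from one unknown distribution. Each type also carries a consumption function $c:2^{[d]}\to[0,1]^m$ with $c(\emptyset)=0$. We choose $X_t\subseteq\rho_t(S_t)$, earn $f_t(X_t)$, and must keep $\sum_tc_t(X_t)\le bT\mathbf 1$, where $1/T\le b\le1$.

Let $v^*$ be the supremum of $\mathbb E f(X)$ subject to $\mathbb E\,c(X)\le b\mathbf 1$. Here $S$ is a random selection independent of the type, and $X\subseteq\rho(S)$. Averaging over periods shows that no feasible policy earns more than $Tv^*$ in expectation.

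For $\lambda\ge0$ with $\|\lambda\|_1\le1/b$, assume that $f^\lambda=\max\{f-\langle\lambda,c\rangle,0\}$ belongs to $\mathcal F$. Assume also that $f-\langle\lambda,c\rangle-p$ can be maximized in polynomial time for all $p\ge0$. This gives a $1$-demand oracle for $f^\lambda$.

We add a third learner, following the primal-dual stopping argument of Immorlica et al. (2019) and its two-stage form in Jiang (2023). Run Hedge on the experts $0,e_1/b,\dots,e_m/b$ with rate $\min\{1,\sqrt{\ln(m+1)/T}\}$, and let $\lambda_t$ be its mean. Expert $\lambda$ receives reward $(1+b\langle\lambda,c_t(X_t)-b\mathbf 1\rangle)/2\in[0,1]$. Run PAS on $(f_t^{\lambda_t},\rho_t)$, and let $X_t$ maximize $f_t-\langle\lambda_t,c_t\rangle$ over subsets of $\rho_t(S_t)$.

Let $\tau$ be the first period in which the total consumption of some resource exceeds $bT-1$, or $T$ if there is none. After $\tau$, use $X_t=\emptyset$.

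**Theorem 5.** *This policy is feasible, and its expected reward is at least*
$$(\kappa-\varepsilon_\ell)\,Tv^*-4\sqrt{T\Lambda}-\frac{1+4\sqrt{T\ln(m+1)}}b.$$

**Proof of Theorem 5.** Feasibility follows from the definition of $\tau$. Let $\kappa'=\max\{\kappa-\varepsilon_\ell,0\}$. The event $\{t\le\tau\}$ and the vectors $q_t,\lambda_t$ are determined before period $t$. Given the past, a feasible benchmark pair $(S,X)$ of value $v$ has expected value at least $v-b\|\lambda_t\|_1$ under $f_t^{\lambda_t}$. Average (2) over an independent copy of $S$, apply Lemma 3, and let $v\to v^*$. This gives
$$\mathbb E\sum_{t\le\tau}\big[f_t(X_t)-\langle\lambda_t,c_t(X_t)\rangle\big]\ge\kappa'v^*\,\mathbb E\tau-\mathbb E\sum_{t\le\tau}b\|\lambda_t\|_1-4\sqrt{T\Lambda}.$$
Apply (7) to the third learner. If $\tau<T$, compare with $e_i/b$ for a resource $i$ that caused the stop. If $\tau=T$, compare with $0$. In both cases,
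$$\sum_{t\le\tau}\langle\lambda_t,c_t(X_t)-b\mathbf 1\rangle\ge T-\tau-\frac{1+4\sqrt{T\ln(m+1)}}b.$$
Take expectations, add the two inequalities, and use $\kappa'v^*\le1$. ∎

## Appendix B. Regret Bounds for Adversarial Learning

**Hedge** (Freund and Schapire 1997). For rewards $r_t\in[0,1]^n$, a rate $\eta\in(0,1]$, any distribution $u$ and any $\tau$,
$$\sum_{t=1}^\tau\langle u-q_t,r_t\rangle\le\frac{\mathrm{KL}(u\|q_1)}\eta+\eta\sum_{t=1}^\tau\langle q_t,r_t\rangle.\tag{7}$$
Indeed, $e^y\le1+y+y^2$ on $[0,1]$, so
$$\mathrm{KL}(u\|q_t)-\mathrm{KL}(u\|q_{t+1})=\eta\langle u,r_t\rangle-\ln\sum_iq_{t,i}e^{\eta r_{t,i}}\ge\eta\langle u-q_t,r_t\rangle-\eta^2\langle q_t,r_t\rangle.$$
Summing over $t$ gives (7).

**Online gradient ascent** (Zinkevich 2003). Let $p^{k+1}$ be the projection of $p^k+\gamma h^k$ onto a closed convex set. For every $p$ in that set,
$$\sum_{k=1}^K\langle p-p^k,h^k\rangle\le\frac{\|p-p^1\|_2^2}{2\gamma}+\frac\gamma2\sum_{k=1}^K\|h^k\|_2^2.\tag{8}$$
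This follows by expanding and summing $\|p^{k+1}-p\|_2^2\le\|p^k+\gamma h^k-p\|_2^2$.

## Appendix C. Missing Proofs for Sections 2 and 3

**Proof of Lemma 1.** Monotonicity is immediate, and concavity follows by mixing distributions. The scaling bounds follow from concavity and $g^+(0)\ge0$.

Let $Z$ attain $g^+(y)$, with marginals $z\le y$. For each $j$ with $z_j>x_j$, independently delete $j$ from $Z$ with probability $1-x_j/z_j$. The resulting set has marginals at most $x$. It differs from $Z$ with probability at most $\sum_j\max\{y_j-x_j,0\}$, and $g$ takes values in $[0,1]$. ∎

**Proof of Lemma 2.** Drop the index $t$. The list returned in step $k$ has marginals $y^k$, so its average value is at most $g^+(y^k)$. By (1),
$$\beta g(A)-p^k(A)+\langle p^k,x\rangle\le g^+(y^k)-\langle p^k,y^k-x\rangle+\xi.$$
Let $\bar y$ be the average of the $y^k$. We have $\|y^k-x\|_2^2\le d+\ell^2$. Apply (8) with the comparator $p_j=\mathbf 1\{\bar y_j>x_j\}$. The choices of $\gamma$ and $K$ give
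$$\frac1K\sum_k\langle p^k,y^k-x\rangle\ge\sum_j\max\{\bar y_j-x_j,0\}-\xi.$$
Averaging the first inequality over $k$ and using Lemma 1,
$$\beta g(A)-\bar p(A)+\langle\bar p,x\rangle\le g^+(\bar y)-\sum_j\max\{\bar y_j-x_j,0\}+2\xi\le g^+(x)+2\xi.\qquad∎$$

**Proof of Lemma 3.** Drop the index $t$. Let $v_k$ be the expected second-stage value of $k$ independent draws from $q$. It is nondecreasing in $k$. These draws supply role $j$ with probability at most $kx_j/\ell$. By Lemma 1, $v_k\le(k/\ell)\,g^+(x)$ for $k\ge\ell$.

Let $c=1-\sqrt{(\ln\ell)/\ell}$, and let $N$ be Poisson with mean $c\ell$. The roles supplied by $N$ draws have the law of $R(cx)$. Therefore
$$\kappa c\,g^+(x)\le G(cx)=\mathbb E\,v_N\le v_\ell+\frac{g^+(x)}\ell\,\mathbb E[N\mathbf 1\{N>\ell\}]=v_\ell+c\Pr(N\ge\ell)\,g^+(x).$$
The Chernoff bound gives
$$\Pr(N\ge\ell)\le e^{\ell(1-c+\ln c)}\le e^{-\ell(1-c)^2/2}=\ell^{-1/2}.$$
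Hence $v_\ell\ge(\kappa-\varepsilon_\ell)\,g^+(x)$. ∎

## Appendix D. Missing Proof for Section 5

**Proof of Theorem 3.** Let $a=2\alpha\le1/4$.

*The family.* Let $O$ be an $\ell$-subset of $[\ell^2]$, and let $\mathcal Y$ be a nonempty collection of $\ell$-subsets, called *decoys*. Define
$$g_0(A)=\min\Big\{\frac{|A|}\ell,a^2\Big\},\qquad g_O(A)=\frac{|A\cap O|}\ell,\qquad g(A)=\max\Big\{g_0(A),\ g_O(A),\ a\max_{Y\in\mathcal Y}\frac{|A\cap Y|}\ell\Big\}.$$
Let $f(X)=g(X)$ for $|X|\le\ell$, and $f(X)=0$ otherwise. Each of the three terms is attained on a subset of $A$ of size at most $\ell$, so $g$ is the second-stage value of $f$. The family consists of all such $f$. The decoy term is at most $a\min\{|A|/\ell,1\}\le g_0(A)/a$. Hence
$$\max\{g_0,g_O\}\le g\le g_0/a+g_O.\tag{9}$$

Every nonnegative monotone submodular function $\phi$ satisfies $\mathbb E\,\phi(R(x))\ge(1-1/e)\phi^+(x)$ (Calinescu et al. 2007). To see this, let $R=R(cx)$ and let $Z$ independently attain $\phi^+(x)$. Then
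$$\frac{d}{dc}\mathbb E\,\phi(R)=\sum_jx_j\,\mathbb E[\phi(R\cup\{j\})-\phi(R)]\ge\mathbb E[\phi(R\cup Z)-\phi(R)]\ge\phi^+(x)-\mathbb E\,\phi(R),$$
and we integrate over $c\in[0,1]$. Applying this to $g_0$ and $g_O$ in (9) gives $\kappa\ge(1-1/e)\,a/(1+a)\ge\alpha$.

*The sequence.* Let $Q=2^\ell$ and $D=\ell4^\ell$. For each $t\le T$ and $k\le Q$, create a batch of $D$ decoys. Draw $O$ and all decoys independently and uniformly. The function $f_t$ uses $O$ and all batches of periods $t,\dots,T$. Every $\rho_t$ is the identity. Selecting $O$ shows that $\mathsf{OPT}=T$.

*The solver.* Consider the $k$th call in period $t$. Call a type of the submitted instance *hidden* if its function is one of $f_1,\dots,f_t$. Let $V_0$ be the optimum of the instance when each hidden function is replaced by $g_0$ restricted to sets of size at most $\ell$. For an $\ell$-set $Y$, let
$$V(Y)=\max_S\sum_{\text{hidden }(f,\rho)}\frac{|\rho(S)\cap Y|}\ell,$$
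where $S$ ranges over selections within the submitted budget. By (9), the true optimum is at most $V_0/a+V(O)$.

Let $Y^*$ maximize $V$ in batch $(t,k)$. It is a decoy of each of $f_1,\dots,f_t$. Using only the submitted instance and this batch, we can compute one solution of value at least $V_0$ and another of value at least $aV(Y^*)$. The *default answer* is the one with the larger of these two guarantees. If $V(Y^*)\ge V(O)$, its value is at least $\frac a2(V_0/a+V(O))$, and the solver returns it. Otherwise the solver returns a true optimum. Every answer is thus $\alpha$-approximate.

*The reward.* Call a batch *used* once its call has been made. Consider an ideal experiment in which the solver always gives the default answer, and value queries ignore $O$ and all unused decoys. Given the history of this experiment, $O$ and the unused decoys remain independent and uniform. We bound two bad events in it.

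The first is that $V(O)>V(Y^*)$ in some call. The set $O$ and the $D$ fresh decoys are exchangeable, so this has probability at most $TQ/(D+1)\le1/\ell$.

The second is that a selection $S_t$, or a queried set of size at most $\ell$, meets $O$ or a then-unused decoy in more than $a^2\ell$ elements. For one pair of sets, a union bound over possible intersections bounds the probability by $2^\ell(\ell/n)^{a^2\ell}=2^\ell\ell^{-a^2\ell}$. There are at most $T(Q+1)(1+TQD)=2^{O(\ell)}$ pairs. So this event has probability at most $1/\ell$ for large $\ell$.

If neither event occurs, the ignored terms never exceed $g_0$, and the real and ideal experiments coincide. When $S_t$ is selected, all decoys of $f_t$ are still unused. Hence $g_t(S_t)\le a^2$ in every period. The expected reward is at most $(a^2+2/\ell)T$, and some fixed choice of $O$ and the decoys satisfies the same bound. ∎

## Appendix E. Missing Proof for Section 6

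**Proof of Proposition 1.** In each part, let $Z$ attain $g^+(x)$.

*Part a.* Enumeration is a $1$-demand oracle. We may assume that $|Z|\le k$ and $g(Z)=f(Z)$. Let $z\le x$ be its marginals. Put $w_j=f(\{j\})$ and $M(u)=\sum_{j:w_j>u}z_j\le k$. Then
$$G(x)\ge\mathbb E\max_{j\in R(z)}w_j=\int_0^1(1-e^{-M(u)})\,du\ge\frac{1-e^{-k}}k\sum_jz_jw_j\ge\frac{1-e^{-k}}k\,g^+(x).$$

For tightness, take $N$ disjoint groups of $k$ roles. Let $f(X)=|X|/k$ if $X$ lies in one group, and $0$ otherwise. With $x\equiv1/N$, we have $g^+(x)=1$. Some group has two roles in $R(x)$ with probability at most $k^2/N$. Hence $G(x)\le(1-e^{-k})/k+k^2/N$.

*Part b.* The best of the $m$ sets $\{j:w_{ij}>p_j\}$ maximizes $f-p$. Let $\varphi(u)=u/(1-e^{-u})$, with $\varphi(0)=1$. This function is increasing and convex. Let $E_i$ be the event that $i$ is the first optimal model for $Z$. Put $u_i=\Pr(E_i)$ and $z_{ij}=\Pr(j\in Z,\,E_i)\le\min\{u_i,x_j\}$. For each $i$,
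$$G(x)\ge\sum_j(1-e^{-z_{ij}})\,w_{ij}\ge\frac1{\varphi(u_i)}\sum_jz_{ij}w_{ij}.$$
Therefore $g^+(x)=\sum_{i,j}z_{ij}w_{ij}\le G(x)\sum_i\varphi(u_i)$. Since $\sum_iu_i=1$, convexity gives $\sum_i\varphi(u_i)\le m-1+\varphi(1)=m+1/(e-1)$.

For tightness, fix a positive probability vector $u$ and take $m$ disjoint groups of $N$ roles. Model $i$ spreads total weight $c/(1-e^{-u_i})$ evenly over group $i$, where $c>0$ is small enough that $f\le1$. Let $x=u_i$ on group $i$. Choosing group $i$ with probability $u_i$ shows that $g^+(x)\ge c\sum_i\varphi(u_i)$. By the law of large numbers, $G(x)\to c$ as $N\to\infty$. Now let $u\to(1,0,\dots,0)$.

*Part c.* We have $f(X)\ge u$ if and only if $\sum_{j\in X}w_j(r_j-u)\ge u$. Round the prices up to multiples of $\xi/(2d)$. For each multiple $u\le1$ of $\xi/2$ and each rounded price budget, maximize $\sum_{j\in X}w_j(r_j-u)$ by the knapsack dynamic program. The best set found maximizes $f-p$ within $\xi$, so this is a $1$-demand oracle.

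For the gap we use the submodular order of Udwani (2023). Order the roles by decreasing revenue. Note that $f(X\cup\{j\})$ is a weighted average of $f(X)$ and $r_j$. Let $A\subseteq[j-1]$. If $r_j\le g(A)$, adding $j$ gains nothing. If $r_j>g(A)$, it is optimal to use every role of $A$, and likewise of $A\cup\{j\}$. Thus
$$\Delta_j(A):=g(A\cup\{j\})-g(A)=\frac{w_j\max\{r_j-g(A),0\}}{1+w_j+\sum_{i\in A}w_i},$$
which is nonincreasing in $A\subseteq[j-1]$. Let $R=R(x)$ be independent of $Z$. Adding roles in order gives
$$g(Z)\le g(Z\cup R)\le g(R)+\sum_{j\in Z\setminus R}\Delta_j(R\cap[j-1]).$$
Take expectations and use $x_je^{-x_j}\le1-e^{-x_j}$:
$$g^+(x)\le G(x)+\sum_j(1-e^{-x_j})\,\mathbb E\,\Delta_j(R\cap[j-1])=2G(x).$$

For tightness, take a role $0$ with revenue $\delta^2$ and weight $N$, and $N$ further roles with revenue $1$ and weight $\delta/N$. Let $Z=\{0\}$ with probability $1-\delta$, and let $Z$ consist of all the other roles otherwise. For its marginals $x$,
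$$g^+(x)\ge\delta^2\Big(\frac{(1-\delta)N}{N+1}+\frac1{1+\delta}\Big).$$
On the other hand, $g(A)\le\max\{\delta^2,\ \delta|A\setminus\{0\}|/N\}$. The fraction $|R(x)\setminus\{0\}|/N$ converges in probability to $1-e^{-\delta}<\delta$, so $\limsup_NG(x)\le\delta^2$. Letting $N\to\infty$ and then $\delta\to0$ gives $\kappa\le1/2$. ∎
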